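\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathrm{E}_{*}}
\newcommand{\Var}{\mathrm{Var}_{*}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\Gn}{\mathbb{G}_{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\op}{\mathrm{o}_{p}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Statistical efficiency of self density-ratio matching\\ for unnormalized models: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self density-ratio matching fits an unnormalized model to a nonparametric density estimate, without computing the normalizing constant. The main theorem of Uehara, Kanamori, Takenouchi and Matsuda states that this is as efficient as maximum likelihood. Their proof uses Donsker classes and the theory of Z-estimators with infinite-dimensional nuisance parameters. We give a short proof that needs neither. It combines (1) a comparison of the loss at the estimator and at the truth, which already gives the rate $\op(n^{-1/4})$, with (2) two moment calculations for the density estimate at the sample points. One argument covers discrete and continuous spaces, all the separable losses, and the $\gamma$-divergence. We also correct one entry of the stated covariance matrix. In continuous space we spell out two conditions that the original proof uses implicitly, and show by examples that neither can be omitted.
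\end{abstract}

\section{Introduction}

Markov random fields, Boltzmann machines and many other models specify a density only up to a constant that is too expensive to compute. Maximum likelihood estimation (MLE) is then out of reach. Score matching \citep{Hyv} and noise contrastive estimation \citep{GH} avoid the constant, but generally have a larger asymptotic variance; \citet{NY} characterize when such scoring-rule methods lose nothing.

A different approach compares the model with a nonparametric estimate of the density. \citet{TK} obtained an efficient estimator in this way on discrete spaces. \citet{UKTM}, hereafter UKTM, introduced the general class of self density-ratio matching estimators (SDRME). Their main result, contained in their Theorems 1--4 and Corollary 4.1, is that SDRME is consistent and efficient on both discrete and continuous spaces. The proof treats the density as a nuisance parameter in an estimating equation and invokes Theorems 5.11 and 6.17 of van der Vaart's lectures in \citet{BPV}.

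In this paper, we prove the result directly. SDRME is a nonlinear regression of the log density estimate on the log model, and the noise in this regression tends to zero. Since the loss is non-negative, the estimation error is at most a constant times the noise level, which is $\op(n^{-1/4})$. Every quadratic remainder is therefore negligible in absolute value, and no stochastic equicontinuity is needed. Table~\ref{tab:comparison} compares the two proofs. Beyond the law of large numbers and the central limit theorem, the only results we quote are two textbook facts on convolution.

\begin{table}[ht]
\centering\small
\caption{Tools used at each step.}
\label{tab:comparison}
\begin{tabular}{lll}
Step & UKTM & This paper\\ \hline
Density error & Uniform rate for kernel estimators & A fourth moment\\
Consistency & Z-estimator theorem, Glivenko--Cantelli class & Compactness\\
Linearization & Z-estimator theorem, Donsker class & Cauchy--Schwarz\\
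Linear term & Theorem 8.11 of Newey and McFadden & A second moment\\
$\gamma$-divergence & Second analysis, of an enlarged system & AM--GM inequality\\ \hline
\end{tabular}
\end{table}

The individual devices are classical. Efficiency through a locally quadratic discrepancy is the principle of minimum disparity estimation \citep{Beran,Lindsay,KB}. On finite spaces, obtaining a rate first and linearizing afterwards goes back at least to \citet{Birch}. Our compactness argument is that of \citet{Wald}, applied in polar coordinates so that it yields a rate. The second moment calculation is the projection of \citet{Hoeffding}, used for kernel estimators by \citet{NM} and, for a closely related average, by \citet{DP}. \citet{KF} obtained a non-separable divergence from a separable one by profiling out a scale. Our contribution is to show that these devices suffice for the whole theorem. The separate results of UKTM on convexity and misspecification are not considered here.

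\section{Preliminaries}

The sample space $\X$ is either a countable set with counting measure $\mu$, or a Borel subset of $\R^{d}$ with Lebesgue measure $\mu$. For an unnormalized model $p(x;\theta)>0$, put $q(x;\tau)=e^{-c}p(x;\theta)$, where $\tau=(c,\theta^{\top})^{\top}\in\Theta_{\tau}$. We observe an i.i.d.\ sample $x_1,\dots,x_n$ from the density $\eta^{*}=q(\cdot\,;\tau^{*})$. Expectation under this distribution is $\E$. We write $\Pn g=n^{-1}\sum_i g(x_i)$, also when $g$ depends on the sample, and $\Gn g=\sqrt n(\Pn g-\E g)$. The letter $C$ denotes constants that do not depend on $n$, $x$ or the sample.

Define
\[
s_{\tau}=\nabla_{\tau}\log q(\cdot\,;\tau),\qquad s=s_{\tau^{*}}=(-1,\ell^{\top})^{\top},\qquad \Omega=\E(ss^{\top}),\qquad \I=\Var(\ell).
\]
The score of the normalized model differs from $\ell=\nabla_\theta\log p|_{\theta^*}$ by a constant, so $\I$ is its Fisher information.

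The density estimator and its bias are
\[
\hat\eta_n(x)=\frac1n\sum_{j=1}^{n}k_n(x,x_j),\qquad b_n(x)=\E\hat\eta_n(x)-\eta^{*}(x),\qquad x\in\X.
\]
In discrete space, $k_n(x,y)=1\{x=y\}$ and $b_n=0$. In continuous space, for a bandwidth $\kappa=\kappa_n\to0$,
\[
k_n(x,y)=\kappa^{-d}K_{n,x}\{(y-x)/\kappa\}.
\]
Here $K_{n,x}$ equals a fixed kernel $K$ with $\int K=1$, except for $x$ in a set $D_n$ with $\mu(D_n)\to0$. All these kernels are dominated in absolute value by one bounded integrable function $\bar K$.

UKTM write the case $D_n=\emptyset$. They take $\eta^*$ in a H\"older class of order $\nu$ and use a high-order kernel, with bias $\|b_n\|_\infty=\mathrm O(\kappa^{\nu})$. We allow $D_n\neq\emptyset$ because, on a domain such as a cube, this bias bound requires a correction near the boundary.

\section{Self density-ratio matching as regression}

Put
\[
m_\tau=\log\frac{q(\cdot\,;\tau)}{\eta^{*}},\qquad \xi=\frac{\hat\eta_n}{\eta^{*}}-1,\qquad \varepsilon=\log(1+\xi).
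\]
We show that both types of SDRME minimize a loss of the form
\begin{equation}\label{eq:loss}
L_n(\tau)=\Pn\,\rho(m_\tau-\varepsilon),
\end{equation}
where $\rho:\R\to\R$ is differentiable and, after division by a positive constant,
\begin{equation}\label{eq:rho}
\rho(0)=0<\rho(t)\quad(t\neq0),\qquad \rho'(t)=t+\mathrm O(t^{2})\quad(t\to0).
\end{equation}
The losses are defined when $\hat\eta_n(x_i)>0$ for all $i$. This event has probability tending to one by Lemma~\ref{lem:moments}. On it, an estimator means any measurable minimizer; off it, the value is immaterial.

\subsection{Separable case}

Let $B_f(a,b)=f(a)-f(b)-f'(b)(a-b)$. The estimator $\hat\tau_{\mathrm s}$ minimizes $\Pn B_f\{h_1(w),h_2(w)\}$ over $\Theta_\tau$, where $w=q(\cdot\,;\tau)/\hat\eta_n$.

\begin{assumption}\label{as:loss}
On $(0,\infty)$, $f$ is strictly convex and three times differentiable, and $h_1,h_2$ are positive and twice differentiable. Moreover, $h_1(w)=h_2(w)$ exactly when $w=1$, $h_1'(1)\neq h_2'(1)$, and $f''\{h_1(1)\}>0$.
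\end{assumption}

These are the conditions of UKTM, who work with $f''\{h_1(1)\}=f''(1)=1$. Their monotonicity condition on $h_1,h_2$ is not needed.

Since $\log w=m_\tau-\varepsilon$, the loss is \eqref{eq:loss} with $\rho=B_f(H_1,H_2)$ and $H_j(t)=h_j(e^{t})$. Strict convexity gives the first part of \eqref{eq:rho}. For the second part,
\[
\rho'=\{f'(H_1)-f'(H_2)\}H_1'-(H_1-H_2)f''(H_2)H_2'.
\]
The two differences are twice differentiable and vanish at $0$, and the factors multiplying them are differentiable. Hence $\rho'(t)=f''\{h_1(1)\}\{h_1'(1)-h_2'(1)\}^{2}\,t+\mathrm O(t^{2})$, as required.

\subsection{Non-separable case}\label{sec:nonsep}

As in UKTM, let $\gamma>1$, $\alpha\neq\beta$ and $\alpha+(\gamma-1)\beta=0$. With $w=p(\cdot\,;\theta)/\hat\eta_n$, the estimator $\hat\theta_{\text{ns-}\gamma}$ minimizes
\[
\Gamma_n(\theta)=\gamma^{-1}\log\Pn w^{\alpha}+(1-\gamma^{-1})\log\Pn w^{\beta}
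\]
over $\theta\in\Theta$. Take $\rho(t)=\gamma^{-1}e^{\alpha t}+(1-\gamma^{-1})e^{\beta t}-1$. Then $\rho(0)=\rho'(0)=0$ and $\rho''>0$, so \eqref{eq:rho} holds up to a positive factor. The weighted AM--GM inequality gives
\[
1+L_n(c,\theta)=\gamma^{-1}e^{-\alpha c}\,\Pn w^{\alpha}+(1-\gamma^{-1})e^{-\beta c}\,\Pn w^{\beta}\ \geq\ e^{\Gamma_n(\theta)},
\]
with equality when $e^{(\alpha-\beta)c}=\Pn w^{\alpha}/\Pn w^{\beta}$. Thus $\hat\theta_{\text{ns-}\gamma}$ is exactly the $\theta$-component of a minimizer of \eqref{eq:loss} over $\R\times\Theta$.

\section{Theoretical investigation}

We state the results and compare their hypotheses with those of UKTM. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Efficiency in the separable case}

\begin{assumption}\label{as:model}
\leavevmode
\begin{enumerate}
\item[(i)] $\Theta_\tau$ is compact with $\tau^{*}$ in its interior, $q(x;\tau)$ is $C^{2}$ in $\tau$, and $q(\cdot\,;\tau)=\eta^{*}$ almost everywhere only for $\tau=\tau^{*}$.
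\item[(ii)] $\E\|s\|^{4}<\infty$ and $\Omega$ is non-singular.
\item[(iii)] $0<\inf_{\X}\eta^{*}\leq\sup_{\X}\eta^{*}<\infty$.
\item[(iv)] $\|s_\tau(x)-s(x)\|\leq M(x)\|\tau-\tau^{*}\|$ for all $x$ and all $\tau$ in a ball around $\tau^{*}$, where $\E M^{2}<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:band}
In continuous space, $n\kappa^{2d}\to\infty$ and $\|b_n\|_\infty=\mathrm o(n^{-1/4})$.
\end{assumption}

UKTM assume (i) and the following conditions, the last three in continuous space only. Here $\phi(x;\tau,\eta)=\rho'\{\log(q/\eta)\}s_\tau$ is their estimating function.
\begin{enumerate}
\item[(2a)] $\Omega$ is non-singular.
\item[(2b)] $\partial_\eta^{2}\phi$ is uniformly bounded on a neighborhood of $\eta^{*}$.
\item[(2c)] $\nu>2d$.
\item[(2d)] $\int\|s\|\dd\mu<\infty$.
\item[(2e)] $\E\sup_{\|v\|<\delta}\|s(x+v)\|^{4}<\infty$ for some $\delta>0$.
\end{enumerate}

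The lower bound in (iii) is part of (2b), which UKTM use with one constant for all $x$. Indeed, $\phi$ is defined on a sup-norm neighborhood of $\eta^{*}$ only if $\inf\eta^{*}>0$. For their recommended Kullback--Leibler loss, $\rho(t)=e^t-t-1$, the bound also follows from (2b) at the truth alone, where $\partial_\eta^{2}\phi=2s/(\eta^{*})^{2}$ and $\|s\|\geq1$. The upper bound in (iii) holds for probability mass functions and in H\"older classes.

In discrete space, (2b) therefore makes $\X$ finite, and Assumption~\ref{as:model} follows entirely from the hypotheses of UKTM. In continuous space, (ii) follows from (2a) and (2e). Assumption~\ref{as:band} follows from their requirement that the error bound $(\log n/n)^{1/2}\kappa^{-d/2}+\kappa^{\nu}$ be $\mathrm o(n^{-1/4})$. Condition (iv) is not printed in UKTM. It is the usual domination condition behind the Donsker property that their proof asserts \citep[Example 19.7]{vdV}. Example~\ref{ex:domination} shows that their statement is false without some condition of this kind.

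In the next three statements, Assumptions~\ref{as:model} and~\ref{as:band} hold, and $\hat\tau=(\hat c,\hat\theta^{\top})^{\top}$ minimizes \eqref{eq:loss} over $\Theta_\tau$ for some $\rho$ satisfying \eqref{eq:rho}. Under Assumption~\ref{as:loss}, this includes $\hat\tau_{\mathrm s}$.

\begin{theorem}[Consistency]\label{thm:rate}
$\hat\tau-\tau^{*}=\op(n^{-1/4})$. Condition (iv) is not needed for this.
\end{theorem}

\begin{theorem}[Asymptotic linearity]\label{thm:linear}
Let $\Delta_n=\int s\,b_n\dd\mu$. Then
\begin{equation}\label{eq:main}
\Pn(ss^{\top})\,\sqrt n(\hat\tau-\tau^{*})=\Gn s+\sqrt n\,\Delta_n+\op(1).
\end{equation}
Consequently, $\sqrt n(\hat\tau-\tau^{*})=\Omega^{-1}\Gn s+\op(1)$ if and only if $\sqrt n\,\Delta_n\to0$.
\end{theorem}

\begin{corollary}[Efficiency]\label{cor:eff}
Suppose that $\sqrt n\,\Delta_n\to0$. This always holds in discrete space, and it holds in continuous space if $\|b_n\|_\infty=\mathrm O(\kappa^{\nu})$ and $n\kappa^{2\nu}\to0$. Then, with $\iota=(1,0,\dots,0)^{\top}$,
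\[
\sqrt n(\hat\tau-\tau^{*})\stackrel{d}{\to}\mathcal N(0,\Omega^{-1}-\iota\iota^{\top}),\qquad
\sqrt n(\hat\theta-\theta^{*})\stackrel{d}{\to}\mathcal N(0,\I^{-1}).
\]
\end{corollary}

We make two remarks. First, UKTM print $\Omega^{-1}$ as the limiting covariance of $\hat\tau$. This is correct except for the variance of $\hat c$, which is smaller by one. The corrected value also follows from their own linear expansion, because $s$ is not centered. Their conclusion about $\hat\theta$ is unaffected.

Second, UKTM do not list a condition on $\Delta_n$. Their proof obtains it from Theorem 8.11 of \citet{NM}, which assumes undersmoothing. By Theorem~\ref{thm:linear}, our condition is exactly what their expansion needs, and Example~\ref{ex:bias} shows that it is not automatic. The bandwidth $\kappa=n^{-1/(\nu+d)}$ meets all our requirements as soon as $\nu>d$, which improves on (2c).

\subsection{Efficiency in the non-separable case}

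\begin{theorem}\label{thm:gamma}
Suppose that Assumption~\ref{as:model} holds for $\Theta_\tau=[-R,R]\times\Theta$ whenever $R>|c^{*}|$, and that Assumption~\ref{as:band} holds. Then $\hat\theta_{\text{ns-}\gamma}$ is consistent. If $\sqrt n\,\Delta_n\to0$, then $\sqrt n(\hat\theta_{\text{ns-}\gamma}-\theta^{*})\stackrel{d}{\to}\mathcal N(0,\I^{-1})$.
\end{theorem}

\section{Examples}

The two examples below explain the conditions that we made explicit. They are not used in the proofs. Both satisfy Assumption~\ref{as:loss}, Assumption~\ref{as:model}(i)--(iii), Assumption~\ref{as:band}, and (2a)--(2e) with $d=1$ and $\nu=4$.

In both, $\X=(0,1)$, $\Theta_\tau=[-1,1]^2$, $\theta^{*}=0$ and $s(x)=(-1,x)^{\top}$. The kernel $K_{n,x}$ is supported on $\{v\in[-1,1]:0\leq x+\kappa v\leq1\}$, where it is the polynomial of degree at most three whose moments of orders $0,1,2,3$ are $1,0,0,0$. For $\kappa\leq1/2$ this interval contains $[0,1]$ or $[-1,0]$, so the kernels are uniformly bounded. For $x\in[\kappa,1-\kappa]$ the kernel is $K(v)=\frac38(3-5v^{2})$ on $[-1,1]$, with fourth moment $-3/35$.

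\begin{example}[The bias condition]\label{ex:bias}
Let $p(x;\theta)=(1+x^{4})e^{\theta x}$, so that (iv) holds with $M=0$. Use the Kullback--Leibler loss and the bandwidth $\kappa=(\log n/n)^{1/9}$, which optimizes the uniform error bound. Then $b_n(x)=\frac56\kappa^{4}\int v^{4}K_{n,x}(v)\dd v$, so $\kappa^{-4}\Delta_n\to-\frac1{14}(-1,\frac12)^{\top}$. Since $\E x=5/9$, the second row of $\Omega^{-1}$ is $\I^{-1}(5/9,\,1)$. As $\sqrt n\kappa^{4}\to\infty$, \eqref{eq:main} gives $\kappa^{-4}\hat\theta\to1/(252\,\I)$ in probability. Hence $\sqrt n\,\hat\theta$ diverges.
\end{example}

\begin{example}[The domination condition]\label{ex:domination}
Let $\log p(x;\theta)=\theta x+\theta^{2}/(\theta^{2}+x^{2})$, which is smooth in $\theta$ for each $x\in\X$, and let $\kappa=n^{-1/4}$. Here $\eta^{*}=1$ and $b_n=0$. Take $f=-\log$, $h_1=1$ and $h_2(w)=w$. Then $\phi=(1-\eta/q)s_\tau$ is affine in $\eta$, so (2b) holds uniformly in $\tau$ as well.

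By Theorem~\ref{thm:rate}, with probability tending to one, $m_{\hat\tau}(x)\in[1/4,2]$ for all $0<x\leq|\hat\theta|$. Inequality \eqref{eq:basic} below then shows that the fraction of observations in $(0,|\hat\theta|\,]$ is $\op(n^{-1/2})$. For each $\delta>0$, the fraction in $(0,\delta/\sqrt n\,]$ is $\{\delta+\op(1)\}/\sqrt n$ by Chebyshev's inequality. Hence $\sqrt n\,\hat\theta\to0$ in probability, although the corresponding entry of $\Omega^{-1}$ is $12$.
\end{example}

\section{Conclusion}

We have derived the efficiency of SDRME from its form as a regression with vanishing noise. To first order, every loss in the class performs least squares of $\hat\eta_n/\eta^{*}-1$ on $s$, which explains why the choice of divergence does not affect the limit. The density estimator enters only through Lemma~\ref{lem:moments}, so any estimator satisfying its two conclusions can be used. Densities that decay to zero lie outside both (2b) and our assumptions, and would need a separate treatment of the tails.

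\appendix

\section{Proof of theorems}\label{sec:proofs}

For $K\in L^{1}(\R^{d})$, write $K_\kappa=\kappa^{-d}K(\cdot/\kappa)$. We use two facts about $g\in L^{2}(\R^{d})$ \citep[8.7 and 8.14]{Folland}: $\|K_\kappa*g\|_2\leq\|K\|_1\|g\|_2$, and, if $\int K=1$, then $K_\kappa*g\to g$ in $L^{2}$ as $\kappa\to0$. Throughout, $u=\hat\tau-\tau^{*}$.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{as:model}(ii)--(iii) and Assumption~\ref{as:band},
\[
\text{\rm(a)}\quad\sum_{i=1}^{n}\xi(x_i)^{4}=\op(1),\qquad\qquad
\text{\rm(b)}\quad\sqrt n\,\Pn(s\xi)=\Gn s+\sqrt n\,\Delta_n+\op(1).
\]
In particular, $\max_i|\xi(x_i)|=\op(1)$ and, by Cauchy--Schwarz, $\Pn\xi^{2}=\op(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $A=1$ in discrete space and $A=\kappa^{-d}$ in continuous space, so that $A=\mathrm o(\sqrt n)$. Write
\begin{equation}\label{eq:xi}
\xi(x)=\frac{b_n(x)}{\eta^{*}(x)}+\frac1n\sum_{j=1}^{n}a(x,x_j),\qquad
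a(x,y)=\frac{k_n(x,y)-\E\hat\eta_n(x)}{\eta^{*}(x)}.
\end{equation}
For each fixed $x$, we have $\E a(x,\cdot)=0$, $|a|\leq CA$ and $\E|a(x,\cdot)|\leq C$. Hence $\E a(x,\cdot)^{2}\leq CA$ and $\E a(x,\cdot)^{4}\leq CA^{3}$.

(a) Given $x_i$, the terms $a(x_i,x_j)$ with $j\neq i$ are independent and centered. Separating the term $j=i$ and expanding the fourth power of the remaining sum gives
\[
\sum_{i}\E\xi(x_i)^{4}\leq Cn\Bigl(\|b_n\|_\infty^{4}+\frac{A^{4}+nA^{3}+n^{2}A^{2}}{n^{4}}\Bigr)
\leq C\Bigl(n\|b_n\|_\infty^{4}+\frac{A^{2}}{n}\Bigr)\to0 .
\]

(b) Let $\tilde s_n(y)=\int s(x)k_n(x,y)\dd\mu(x)$. For $i\neq j$, let $V_{ij}=s(x_i)a(x_i,x_j)-\tilde s_n(x_j)+\E\tilde s_n$. By \eqref{eq:xi},
\[
\sqrt n\,\Pn(s\xi)=\sqrt n\,\Delta_n+\frac{n-1}{n}\Gn\tilde s_n
+\Gn\Bigl(\frac{sb_n}{\eta^{*}}\Bigr)+n^{-3/2}\sum_{i}s(x_i)a(x_i,x_i)+n^{-3/2}\sum_{i\neq j}V_{ij}.
\]
The third term has second moment at most $C\|b_n\|_\infty^{2}\to0$. The fourth has expected norm at most $CA/\sqrt n\to0$. Each $V_{ij}$ has conditional mean zero given $x_i$ and also given $x_j$. Thus it is orthogonal to all the others except $V_{ji}$, and $\E\|V_{ij}\|^{2}\leq\E\|s(x_i)a(x_i,x_j)\|^2\leq CA$. The last term therefore has second moment at most $CA/n\to0$.

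It remains to show that $\E\|\tilde s_n-s\|^{2}\to0$, since this gives $\Gn\tilde s_n=\Gn s+\op(1)$. In discrete space, $\tilde s_n=s$. In continuous space, extend $s$ by zero outside $\X$. Then $s\in L^{2}(\R^{d})$ because $\eta^*$ is bounded below, and
\[
\|\tilde s_n-s\|_2\leq\|K_\kappa*s-s\|_2+2\|\bar K\|_1\,\|s1_{D_n}\|_2\to0 .
\]
This suffices because $\eta^{*}$ is bounded above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:rho}, $\rho(t)/t^{2}$ extends to a positive continuous function on $\R$. Hence
\[
\lambda(m)=\tfrac12\min\Bigl\{1,\ \min_{|t-m|\leq1}\rho(t)/t^{2}\Bigr\}
\]
is positive and continuous. Since $m^{2}\leq2(m-y)^{2}+2y^{2}$, we have $\lambda(m)m^{2}\leq\rho(m-y)+y^{2}$ whenever $|y|\leq1$. Now use $L_n(\hat\tau)\leq L_n(\tau^{*})$ and Lemma~\ref{lem:moments}(a). With probability tending to one,
\begin{equation}\label{eq:basic}
\Pn\{\lambda(m_{\hat\tau})m_{\hat\tau}^{2}\}\leq L_n(\hat\tau)+\Pn\varepsilon^{2}
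\leq\Pn\{\rho(-\varepsilon)+\varepsilon^{2}\}\leq C\,\Pn\xi^{2}=\op(n^{-1/2}).
\end{equation}

To bound the left side from below, consider the compact set $T=\{(r,v):r\geq0,\ \|v\|=1,\ \tau^{*}+rv\in\Theta_\tau\}$ and the non-negative functions
\[
G_{r,v}=\lambda(m_{\tau^{*}+rv})\,(m_{\tau^{*}+rv}/r)^{2}\quad(r>0),\qquad G_{0,v}=\lambda(0)(v^{\top}s)^{2}.
\]
For each $x$, $G_{r,v}(x)$ is continuous on $T$. Also $\E G_{r,v}\in(0,\infty]$, by identifiability when $r>0$ and by non-singularity of $\Omega$ when $r=0$. By monotone convergence, each point of $T$ has a neighborhood $U$ with $\E\inf_{U}G_{r,v}>0$. Cover $T$ by finitely many such neighborhoods and apply the law of large numbers to each infimum. This gives $\delta>0$ such that $\inf_{T}\Pn G_{r,v}\geq\delta$ with probability tending to one. On that event, the left side of \eqref{eq:basic} is at least $\delta\|u\|^{2}$.
\end{proof}

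\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We bound all remainders by the single function $z=\xi^{2}+\|u\|^{2}(\|s\|^{2}+M)$. Lemma~\ref{lem:moments}(a) and Theorem~\ref{thm:rate} give
\[
\sum_i z(x_i)^{2}\leq2\sum_i\xi(x_i)^{4}+2n\|u\|^{4}\,\Pn(\|s\|^{2}+M)^{2}=\op(1).
\]
So, with probability tending to one, $\max_i z(x_i)$ is below any fixed positive constant, and $\hat\tau$ is an interior point of $\Theta_\tau$ lying in the ball of (iv). The following estimates then hold at all sample points, with non-random constants.

By (iv), the residual $t=m_{\hat\tau}-\varepsilon$ equals $s^{\top}u-\xi+\mathrm O(z)$, which is $\mathrm O(\sqrt z)$. By \eqref{eq:rho}, both statements also hold for $\rho'(t)$. Since $\|s\|\geq1$, we have $\|s_{\hat\tau}-s\|\leq M\|u\|\leq M\sqrt z$. Therefore
\[
\rho'(t)\,s_{\hat\tau}=s\,(s^{\top}u-\xi)+\mathrm O\{(\|s\|+M)z\}.
\]
The sample average of the left side is $\nabla L_n(\hat\tau)=0$. By Cauchy--Schwarz,
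\[
\sqrt n\,\bigl\|\Pn(ss^{\top})u-\Pn(s\xi)\bigr\|\leq C\bigl\{\Pn(\|s\|+M)^{2}\bigr\}^{1/2}\Bigl\{\sum_i z(x_i)^{2}\Bigr\}^{1/2}=\op(1).
\]
Lemma~\ref{lem:moments}(b) now gives \eqref{eq:main}. The final assertion follows because $\Pn(ss^{\top})\to\Omega$ in probability and $\Gn s=\mathrm O_p(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
The stated sufficient conditions follow from $\|\Delta_n\|\leq\|b_n\|_\infty\,\E\|s\|/\inf\eta^{*}$. The first coordinate of $s$ is $-1$, so $\E s=-\Omega\iota$. By Theorem~\ref{thm:linear} and the central limit theorem, $\sqrt n\,u$ is asymptotically normal with mean zero and covariance
\[
\Omega^{-1}\Var(s)\,\Omega^{-1}=\Omega^{-1}(\Omega-\Omega\iota\iota^{\top}\Omega)\Omega^{-1}=\Omega^{-1}-\iota\iota^{\top}.
\]
Its $\theta$-block is that of $\Omega^{-1}$, namely the inverse of the Schur complement $\E(\ell\ell^{\top})-\E\ell\,\E\ell^{\top}=\I$.
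\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
By Section~\ref{sec:nonsep}, we only need to confine $c$ to a compact interval. The quantity $\sup_{\theta\in\Theta}|\log\{p(x;\theta)/\eta^{*}(x)\}|$ is finite for each $x$. Choose $R>|c^*|$ so that it is at most $R$ on a set of probability greater than $1/2$. With probability tending to one, this set contains at least half of the sample and $\max_i|\varepsilon(x_i)|\leq1$. For $|c|\geq R+2$, we then have $|m_\tau-\varepsilon|\geq1$ at those sample points, so $L_n(c,\theta)\geq\frac12\min\{\rho(1),\rho(-1)\}$ by convexity of $\rho$. On the other hand, $L_n(\tau^{*})=\op(1)$. Hence, with probability tending to one, the minimizer lies in $[-R-2,R+2]\times\Theta$. Theorem~\ref{thm:rate} and Corollary~\ref{cor:eff}, applied to this parameter set, complete the proof.
\end{proof}

\end{document}
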